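# Efficiency and robustness in single index models when the smoothness of the link and the proportion of outliers are unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a single index regression function under Huber contamination, when neither the smoothness $s\in[s_1,s_2]$ of the link nor the proportion $\varepsilon$ of outliers is known. The errors are log-Gamma with shape in a compact interval or, more generally, have a smooth unimodal density with finite information and a score bounded on one side. The links lie in Hölder balls of known radius. The covariates have a density on a ball, bounded away from zero and belonging to a known Hölder class of order $r\ge0$. For a trimmed $L^2$ loss, we prove lower bounds relating the maximum risks on clean and contaminated samples. These bounds are the only obstruction: every estimator is matched, up to a constant factor and for all $(s,\varepsilon)$ at once, by a three-step estimator based on a bounded deviance. Among estimators that are rate optimal on clean samples, the best rate for $\varepsilon=n^{-\theta}$ is $n^{-(1-\sqrt{1-2\theta})/2}$ whenever $\max(r,s_1)\le\{(1-2\theta)^{-1/2}-1\}/2\le s$. The minimax rate can be reached for all $(s,\varepsilon)$ simultaneously if and only if $r\ge s_2$. We also derive consequences for robust cross-validation.

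## 1 Introduction

Semiparametric models leave part of the regression function unspecified, so fitting them requires deciding how much to smooth. Outliers make this decision delicate, because a cluster of atypical observations can resemble a fine feature of the regression function.

In a single index model, the response $y$ and the covariates $\mathbf x\in\mathbb R^q$ satisfy

$$y=f(\mathbf x)+\xi,\qquad f(\mathbf x)=\eta(\boldsymbol\beta^{\top}\mathbf x),\qquad |\boldsymbol\beta|=1,\tag{1}$$

where the link $\eta$ and the direction $\boldsymbol\beta$ are unknown. Agostinelli *et al.* (2017) consider errors $\xi$ that are independent of $\mathbf x$ and have a unimodal density

$$g(z,\gamma)=Q(\gamma)\exp\{-\gamma\,d(z)\},\tag{2}$$

with known deviance $d$ and unknown $\gamma$. Their leading example is the log-Gamma law, where $d(z)=e^z-z-1$. They minimize a bounded function of the deviance, establish consistency of the link estimator, and select bandwidths by robust cross-validation. In their simulations the fit loses little on clean samples and remains stable under contamination. They give no rate for the link and leave the study of the bandwidths open. We ask how far any procedure can combine these two properties.

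Each property has been studied separately. For clean samples, Härdle *et al.* (1993) study cross-validation in model (1), and Gaïffas and Lecué (2007) obtain the rate $n^{-s/(2s+1)}$ without knowing the smoothness $s$. Leung (2005) studies robust cross-validation for univariate smoothers. Chen *et al.* (2016) develop a minimax theory for Huber's contamination model. For nonparametric regression, Du *et al.* (2018) treat contaminated responses on a fixed design, Zhao and Wan (2024) treat Lipschitz functions with adversarially placed outliers, and Li and Neykov (2026) treat general classes when the class, the design law and $\varepsilon$ are known.

The closest work concerns density estimation. Liu and Gao (2019) show, for pointwise loss, that one cannot adapt to both smoothness and contamination. Zhang and Ren (2023) obtain an impossibility result of this kind for integrated losses. To our knowledge, the rates that remain attainable when both quantities are unknown have not been determined.

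Our aim is to determine them for model (1), with the classes and loss of Section 2 and the error assumptions of Section 3. We find, up to constants, all attainable maximum risks as functions of $(s,\varepsilon)$. For estimators that are rate optimal on clean samples, there is a range of contamination levels in which the best rate does not depend on $s$ and its exponent involves a square root. Moreover, full adaptation is sometimes possible in regression. It holds exactly when the covariate density is known to be as smooth as the smoothest link considered.

Section 2 introduces the estimators. Section 3 gives the lower and upper bounds, and Section 4 discusses cross-validation. All proofs are in the Appendix.

## 2 The estimators

For $t>0$, let $j$ be the largest integer smaller than $t$. A function $\eta$ on an interval belongs to $H(t,L)$ if $\eta,\dots,\eta^{(j)}$ are bounded by $L$ in absolute value and
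$$|\eta^{(j)}(u)-\eta^{(j)}(v)|\le L|u-v|^{t-j}\qquad\text{for }|u-v|\le1 .$$
Let $H(0,L)$ consist of the measurable functions bounded by $L$. These classes decrease with $t$.

Fix $q\ge2$, $0<s_1<s_2$, $r\ge0$, $0<\gamma_1\le\gamma_2$ and $L,M>0$. Let $\mathcal X$ be the unit ball of $\mathbb R^q$.

- $\mathcal F_s$ is the set of functions $\eta(\boldsymbol\beta^\top\mathbf x)$ with $|\boldsymbol\beta|=1$ and $\eta\in H(s,L)$ on $[-1,1]$.
- $\mathcal P_r$ is the set of densities $p\ge1/M$ on $\mathcal X$ whose restriction to every chord, parametrized by arc length, belongs to $H(r,M)$. We take $M$ so large that the uniform density $p_0$ satisfies $2/M\le p_0\le M/2$.

Thus $r=0$ only requires $p$ to be bounded above and below. Like Agostinelli *et al.* (2017), we trim the boundary of the design. Put
$$\tau(\mathbf x)=(1-2|\mathbf x|)_+^{\,q},\qquad \|F\|^2=\int\tau F^2\,d\mathbf x .$$
Products containing $\tau$ are set to zero outside its support.

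Let $P_{f,p,\gamma}$ be the law of $(y,\mathbf x)$ under (1) and (2) when $\mathbf x$ has density $p$. We observe $n\ge16$ independent draws from $(1-\varepsilon)P_{f,p,\gamma}+\varepsilon G$, where $G$ is an arbitrary law on $\mathbb R^{q+1}$. For $s\in[s_1,s_2]$ and $\varepsilon\in[0,1/4]$, the maximum risk of an estimator $\tilde f$ is

$$R(\tilde f;s,\varepsilon)=\sup\left\{\mathbb E\|\tilde f-f\|:\ f\in\mathcal F_s,\ p\in\mathcal P_r,\ \gamma\in[\gamma_1,\gamma_2],\ G\right\}.\tag{3}$$

It is non-increasing in $s$ and non-decreasing in $\varepsilon$. We write

$$\delta_t=n^{-t/(2t+1)},\qquad a(t)=\frac{2t+1}{2t+2},\qquad \psi(t,\varepsilon)=\delta_t+\varepsilon^{a(t)},\qquad \sigma=\max(r,s_1).\tag{4}$$

### 2.1 The log-Gamma setting

For log-Gamma errors $d'\ge-1$, so that

$$g(z-v,\gamma)\ge e^{-\gamma v}\,g(z,\gamma)\qquad\text{for all }z\in\mathbb R,\ v\ge0.\tag{5}$$

Hence, by adding a fraction of about $\gamma v$ of outliers in a thin slab of covariates, one reproduces exactly the responses of a link raised by $v$ in that slab. The residuals cannot reveal this contamination. Its only trace is an excess of covariates in the slab. This suggests measuring how far the covariates depart from a smooth density and using that measurement to choose the amount of smoothing.

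### 2.2 The proposal for the general setting

Fix a tuning constant $\alpha>0$ and let
$$\ell(z)=\rho(d(z)),\qquad \rho(v)=1-(1-v/\alpha^2)_+^3 .$$
This is Tukey's bisquare function at $\sqrt{d(z)}/\alpha$, the loss of Bianco *et al.* (2005) and Agostinelli *et al.* (2017). Throughout, $c$ and $C$ denote positive constants depending only on $q,s_1,s_2,r,L,M,\gamma_1,\gamma_2,d$ and $\alpha$.

Let $s_1=t_0<\dots<t_J=s_2$ be equally spaced, with $J=\lceil\log n\rceil$, and put $t_{J+1}=t_J$. For each grid point $t$, let $\mathcal N_t\subset\mathcal F_t$ be a smallest $\delta_t$-net of $\mathcal F_t$ in the supremum norm. Let $\mathcal H=\{1,1/2,1/4,\dots\}\cap[1/n,1]$. Fix a bounded kernel $K$ supported on $[-1/2,1/2]$, with integral one and vanishing moments of orders $1,\dots,\lceil s_2\vee r\rceil$.

Consider two single index functions $f_1,f_2$ with directions $\boldsymbol\beta_1,\boldsymbol\beta_2$. Reflecting one link if necessary, we may assume $\boldsymbol\beta_1^\top\boldsymbol\beta_2\ge0$. Their *bisector* is $\mathbf e=(\boldsymbol\beta_1+\boldsymbol\beta_2)/|\boldsymbol\beta_1+\boldsymbol\beta_2|$. For $F=f_1-f_2$ and $h\in\mathcal H$, define

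$$\varphi=\left(\tau|F|-h^{-1/2}\|F\|\right)_+,\qquad \chi_{F,h}(\mathbf x)=\varphi(\mathbf x)-\int K(u)\,\varphi(\mathbf x+hu\,\mathbf e)\,du.\tag{6}$$

The function $\chi_{F,h}$ has a small integral against any smooth density. It is sensitive to an excess of covariates where $f_1$ and $f_2$ differ most.

The procedure depends on a *target* for the risk on clean samples. This is a non-increasing function $\zeta:[s_1,s_2]\to(0,\infty)$ with $\zeta(t)\ge\delta_t$. It also uses two constants $\kappa_1,\kappa_2$. Write $P_n$ for the empirical measure.

**Step 1.** For each grid point $t$, compute
$$\hat f_t=\operatorname*{argmin}_{f\in\mathcal N_t}\ \sum_{i=1}^n\tau(\mathbf x_i)\,\ell(y_i-f(\mathbf x_i)).$$

**Step 2.** Estimate the visible contamination by
$$\hat\varepsilon=\max\frac{\left[P_n\chi_{F,h}-\kappa_1(h^{r+1/2}+\delta_t)\|F\|\right]_+}{\|\tau F\|_\infty}.$$
The maximum is over grid points $t$, $h\in\mathcal H$, and differences $F$ of two members of $\mathcal N_t$ with $\|F\|\ge\delta_t$. Empty maxima and suprema are zero.

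**Step 3.** For $0\le j\le J$, put
$$V_j=\kappa_2\left\{\zeta(t_{j+1})+\hat\varepsilon^{\,a(t_j)}\right\},\qquad B_j=\max_{i\le j}\left[\|\hat f_{t_j}-\hat f_{t_i}\|-V_i\right]_+ .$$
Let $\hat\jmath$ minimize $B_j+V_j$, and define $\hat f^{\,\zeta}=\hat f_{t_{\hat\jmath}}$.

Step 3 is a rule of the type introduced by Goldenshluger and Lepski (2011). The procedure does not use $s$, $\varepsilon$, $p$ or $\gamma$. Its purpose is to identify the attainable risks, and we make no claim about its computational cost.

## 3 Risk bounds

We use the following assumptions.

**A1.** The function $d$ is twice continuously differentiable, $d(0)=0$, $z\,d'(z)>0$ for $z\ne0$, and $\int(1+d'^{\,2})\,e^{-\gamma_1d}<\infty$.

**A2.** The derivative $d'$ is bounded below or bounded above.

**Remark 1.** Both assumptions hold for log-Gamma errors. They also hold for $d(z)=\log\cosh z$ and, if $\gamma_1>1/2$, for $d(z)=\log(1+z^2)$. Normal errors satisfy only **A1** and are covered by Theorem 1c).

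The following lemma explains why the dimension $q$ does not enter the rates. A difference of two single index functions obeys univariate inequalities, uniformly in the angle between their directions.

**Lemma 1.** *Let $t\in[s_1,s_2]$, let $f_1,f_2\in\mathcal F_t$ have bisector $\mathbf e$, and put $F=f_1-f_2$. Then*

a) $\|\tau F\|_\infty\le C\|F\|^{2t/(2t+1)}$;

b) $\int_{\mathbb R}(\tau F)^2(\mathbf x+u\mathbf e)\,du\le C\|F\|^2$ *for every* $\mathbf x\in\mathbb R^q$.

We first state the lower bounds.

**Theorem 1.** *Assume **A1**. There is a constant $c_0>0$ such that the following hold for every estimator $\tilde f$, every $s\in[s_1,s_2]$ and every $\varepsilon\in[0,1/4]$.*

a) $R(\tilde f;s,\varepsilon)\ge c_0\,\psi(s,\varepsilon)$.

b) *Under **A2**, for every $t$ with $\sigma\le t\le s_2$,*
$$R(\tilde f;t,0)+R(\tilde f;s,\varepsilon)\ge c_0\,\varepsilon^{a(t)}.\tag{7}$$

c) *For normal errors, $d(z)=z^2/2$, inequality (7) holds with $c_0/\sqrt{\log n}$ in place of $c_0$.*

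Inequality (7) holds even if $\boldsymbol\beta$ and $\gamma$ are known. The contaminated model in its proof has a linear link and uniform covariates. The next theorem gives the converse.

**Theorem 2.** *Assume **A1**. There are constants $\kappa_1,\kappa_2,C$ such that, for every target $\zeta$, every $s\in[s_1,s_2]$ and every $\varepsilon\in[0,1/4]$,*

$$R(\hat f^{\,\zeta};s,\varepsilon)\le C\left\{\zeta(s)+\varepsilon^{a(s)}+\sup_{\sigma\le t\le s}\left[\varepsilon^{a(t)}-\zeta(t)\right]_+\right\}.\tag{8}$$

Together, the theorems show that the estimators $\hat f^{\,\zeta}$ form a complete class, up to a constant factor.

**Corollary 1.** *Assume **A1** and **A2**. For every estimator $\tilde f$ there is a target $\zeta$ such that*
$$R(\hat f^{\,\zeta};s,\varepsilon)\le C\,R(\tilde f;s,\varepsilon)\qquad\text{for all }s\in[s_1,s_2],\ \varepsilon\in[0,1/4].$$
*The constant depends neither on $n$ nor on $\tilde f$.*

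**Remark 2.** If $\varepsilon$ is known, the target $\zeta(t)=\psi(t,\varepsilon)$ gives the rate $\psi(s,\varepsilon)$ for every $s$. If $s$ is known, the target equal to $1$ for $t<s$ and to $\delta_s$ for $t\ge s$ gives that rate for every $\varepsilon$. Thus $\psi(s,\varepsilon)$ is the minimax rate, and adapting to only one of the two quantities costs nothing.

Call an estimator *$A$-efficient* if $R(\tilde f;t,0)\le A\delta_t$ for all $t\in[s_1,s_2]$. Write $\varepsilon=n^{-\theta}$ and define
$$s^*=\frac12\left(\frac1{\sqrt{1-2\theta}}-1\right),\qquad \bar s=\min\{s,\max(\sigma,s^*)\},$$
with $s^*=\infty$ when $\varepsilon\le n^{-1/2}$.

**Corollary 2.** *Assume **A1** and **A2**.*

a) *Every $A$-efficient estimator satisfies $R(\tilde f;s,\varepsilon)\ge c_A\,\psi(\bar s,\varepsilon)$ for all $s$ and $\varepsilon$, where the constant $c_A>0$ also depends on $A$. The estimator with target $\zeta(t)=\delta_t$ is $C$-efficient and satisfies $R(\hat f^{\,\zeta};s,\varepsilon)\le C\psi(\bar s,\varepsilon)$ for all $s$ and $\varepsilon$.*

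b) *A sequence of estimators with risk $O(\psi(s,\varepsilon))$, uniformly in $s\in[s_1,s_2]$ and $\varepsilon\in[0,1/4]$, exists if and only if $r\ge s_2$.*

An efficient estimator therefore cannot exploit smoothness beyond $\max(\sigma,s^*)$. Put $\theta_t=2t(t+1)/(2t+1)^2$. For $s>\sigma$, Table 1 gives the exponents of $1/n$ in the rates.

| Contamination $\varepsilon=n^{-\theta}$ | Minimax exponent | Best exponent of an efficient estimator |
|---|---|---|
| $\theta\ge\theta_s$ | $s/(2s+1)$ | $s/(2s+1)$ |
| $\theta_\sigma\le\theta\le\theta_s$ | $\theta\,a(s)$ | $(1-\sqrt{1-2\theta})/2$ |
| $0<\theta\le\theta_\sigma$ | $\theta\,a(s)$ | $\theta\,a(\sigma)$ |

*Table 1: The cost, under contamination, of being rate optimal on clean samples.*

**Remark 3.** For normal errors, the proofs of the corollaries apply with $c_0/\sqrt{\log n}$ in place of $c_0$. Corollary 1 and the lower bound in Corollary 2a) then lose a power of $\log n$. The exponents in Table 1 and Corollary 2b) are unchanged.

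## 4 Selection of the smoothing parameters

Bandwidth selection asks for more than efficiency in the above sense, since it tries to match the best bandwidth for each individual link. For a second order smoother, this aim can be written as

$$\mathbb E\|\tilde f-f\|^2\le A\inf_{0<h\le1}\left\{h^4\int_{-1}^1\eta''^{\,2}+\frac1{nh}\right\}.\tag{9}$$

We require (9) on clean samples, for all $\boldsymbol\beta$, $\gamma$, $p\in\mathcal P_r$ and all twice continuously differentiable links bounded by $L$. The factor $A\ge1$ may depend on $n$.

To describe the selector of Agostinelli *et al.* (2017), fix $k\ge2$ dividing $n$ and split the sample into $k$ folds $\mathcal I_j$ of equal size. For $h\in\mathcal H$, let $\tilde f_h^{(-j)}$ be any candidate estimator with values in $[-L,L]$, computed without fold $j$. Let $\hat h$ minimize
$$RCV(h)=\sum_{j=1}^k\sum_{i\in\mathcal I_j}\ell\left(y_i-\tilde f_h^{(-j)}(\mathbf x_i)\right).$$

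**Proposition 1.** *Assume **A1** and **A2**.*

a) *If $\tilde f$ satisfies (9) and $n\varepsilon^2\ge CA^{5/4}$, then $R(\tilde f;s,\varepsilon)\ge c\,\varepsilon^{a(r)}$ for every $s\in[s_1,s_2]$.*

b) *Suppose that, in the clean models of (9), the candidates satisfy*
$$\mathbb E\int_{\mathcal X}\left(\tilde f_h^{(-j)}-f\right)^2\le A_0\left\{h^4\int_{-1}^1\eta''^{\,2}+\frac1{nh}\right\}\qquad\text{for all }h\in\mathcal H\text{ and }j.\tag{10}$$
*Then $k^{-1}\sum_j\tilde f_{\hat h}^{(-j)}$ satisfies (9) with $A=C_k(A_0+\log n)$, where $C_k$ also depends on $k$. Hence part a) applies to it.*

Thus, bounding the loss does not prevent cross-validation from following the outliers. For example, take $r=0$, $s_1\le1$, $s=2\le s_2$ and $\varepsilon=n^{-4/9}$. The minimax rate is $n^{-10/27}$ and the best rate of an efficient estimator is $n^{-9/27}$. An estimator satisfying (9), with $A$ a power of $\log n$, has risk at least of order $n^{-6/27}$.

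Part b) concerns the average of the fits from the folds and takes (10) as a hypothesis. We do not analyse the final refit of Agostinelli *et al.* (2017). Their simulations replace responses at random and leave the covariates unchanged, so they do not include the contamination used here.

## A Appendix

Taylor's formula and the moment conditions on $K$ give

$$\left|m(0)-\int K(u)\,m(hu)\,du\right|\le CBh^t\tag{A.1}$$

whenever $m\in H(t,B)$ on $[-h/2,h/2]$, $0<h\le1$ and $0\le t\le s_2\vee r$.

### A.1 Proof of Lemma 1

Write $\boldsymbol\beta_1=\nu(\mathbf e+\mu\mathbf e')$ and $\boldsymbol\beta_2=\nu(\mathbf e-\mu\mathbf e')$, where $\mathbf e'$ is a unit vector orthogonal to $\mathbf e$, $\nu>0$ and $0\le\mu\le1$. Put $\mathbf w_\pm=\mathbf e'\pm\mu\mathbf e$. Then $f_1$ is constant in the direction $\mathbf w_-$ and $f_2$ is constant in the direction $\mathbf w_+$. Hence, for $\mathbf z$ orthogonal to $\mathbf e$ and $\mathbf e'$,
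$$F(\mathbf x)=F(\mathbf x+v\mathbf w_++\mathbf z)+F(\mathbf x+v\mathbf w_-+\mathbf z)-F(\mathbf x+2v\mathbf e'+\mathbf z).$$
This is the classical parallelogram identity for the wave equation.

Fix $\mathbf x$ with $\omega=1/2-|\mathbf x|>0$. Apply the identity at $\mathbf x+u\mathbf e$, with $|u|,|v|,|\mathbf z|\le\omega/8$. All the points involved lie within distance $\omega/2$ of $\mathbf x$, where $\omega^q\le\tau\le(3\omega)^q$. Square the identity and integrate over $(u,v,\mathbf z)$. The three changes of variables have Jacobians $1$, $1$ and $2$, and $(v,\mathbf z)$ ranges over a set of volume $c\,\omega^{q-1}$. Therefore

$$\int_{-\omega/8}^{\omega/8}F^2(\mathbf x+u\mathbf e)\,du\le C\omega^{1-2q}\|F\|^2.\tag{A.2}$$

a) The function $u\mapsto F(\mathbf x+u\mathbf e)$ belongs to $H(t,2L)$. Use (A.1) with $h=\omega h_0/4$ and $0<h_0\le1$, followed by the Cauchy–Schwarz inequality and (A.2). Since $\tau(\mathbf x)=(2\omega)^q$, we get
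$$\tau(\mathbf x)|F(\mathbf x)|\le C\left(h_0^t+h_0^{-1/2}\|F\|\right).$$
The case $\|F\|=0$ is trivial. Otherwise take $h_0=\min(1,\|F\|^{2/(2t+1)})$ and recall that $\|F\|\le2L$.

b) By (A.2), the integral of $(\tau F)^2$ over the segment appearing there is at most $C\omega\|F\|^2$, that is, $C\|F\|^2$ times the length of the segment. Consider a chord of the open ball $\{|\mathbf x|<1/2\}$ in the direction $\mathbf e$. Any compact part of it is covered by finitely many such open segments, all contained in the chord. In a minimal subcover each point belongs to at most two segments, so their total length is at most $2$. Summing and exhausting the chord proves b). ∎

### A.2 Proof of Theorem 1

Fix $\boldsymbol\beta$ and $\gamma$, and write $g=g(\cdot,\gamma)$. Let $f_0(\mathbf x)=L\boldsymbol\beta^\top\mathbf x/2$, whose link belongs to $H(t,L/2)$ for all $t$. Put $P_0=P_{f_0,p_0,\gamma}$.

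Choose a nonzero infinitely differentiable $W$, supported on $[-1/4,1/4]$, with $0\le W\le1$. For $0\le t\le s_2\vee r$, $0<h\le1$ and a small constant $b$, let
$$\Delta(\mathbf x)=b\,h^t\,W(\boldsymbol\beta^\top\mathbf x/h).$$
The link of $\Delta$ belongs to $H(t,Cb)$, and so does any sum of its translates with disjoint supports. The integral of $\tau$ over the hyperplane $\boldsymbol\beta^\top\mathbf x=u$ is bounded above and away from zero for $|u|\le1/4$. Hence

$$c\,b\,h^{t+1/2}\le\|\Delta\|\le C\,b\,h^{t+1/2},\qquad \int p_0\Delta\le C\,b\,h^{t+1}.\tag{A.3}$$

The same bounds hold for translates whose links are supported in $[-1/4,1/4]$.

a) Both terms follow from standard arguments. First take $t=s$ and $h=n^{-1/(2s+1)}$. Place $N=\lfloor1/h\rfloor$ translates with disjoint interiors in $[-1/4,1/4]$, and add any subset of them to $f_0$. This gives a hypercube in $\mathcal F_s$.

By **A1**, $g$ has finite Fisher information $I$, so
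$$\int\left\{\sqrt{g(z)}-\sqrt{g(z-v)}\right\}^2dz\le Iv^2/4 .$$
Neighbouring vertices thus have squared Hellinger distance at most $Cb^2/n$ per observation. For small $b$, their sample laws are within total variation distance $1/2$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), at some vertex the Hamming error $D_H$ of the vertex nearest to $\tilde f$ satisfies $\mathbb ED_H\ge N/4$. Since
$$2\|\tilde f-f\|\ge c\,h^{s+1/2}\sqrt{D_H}\ge c\,h^{s+1/2}D_H/\sqrt N,$$
we obtain $R(\tilde f;s,0)\ge c\,\delta_s$.

Next let $\varepsilon>0$, and take $t=s$, $h=\varepsilon^{1/(s+1)}$ and $P_1=P_{f_0+\Delta,p_0,\gamma}$. By unimodality, the total variation distance between $P_0$ and $P_1$ is at most $g(0)\int p_0\Delta$, which is at most $\varepsilon$ for small $b$. The measure $(1-\varepsilon)\max(P_0,P_1)$ then has mass at most one. Completing it to a probability gives an $\varepsilon$-contamination of both laws. By the triangle inequality and (A.3), $2R(\tilde f;s,\varepsilon)\ge\|\Delta\|\ge c\,\varepsilon^{a(s)}$.

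b) We represent a clean rough model as a contaminated smooth one, as Liu and Gao (2019) do for densities. Suppose that $d'\ge-\lambda$. If instead $d'\le\lambda$, use $f_1=f_0-\Delta$ below.

Take $\varepsilon>0$, $r\le t\le s_2\vee r$ and $h=\varepsilon^{1/(t+1)}$, and put
$$f_1=f_0+\Delta,\qquad p_1=p_0\,(1+2\gamma\lambda\Delta)/Z,$$
where $Z$ is the normalizing constant. For small $b$ we have $\gamma\lambda\Delta\le1$ and, by (A.3), $1\le Z\le1+\varepsilon$. Also $f_1\in\mathcal F_t$, and $p_1\in\mathcal P_r$ because $t\ge r$.

As in (5), $g(z-v)\ge e^{-\gamma\lambda v}g(z)$ for $v\ge0$. Since $1+2u\ge e^u$ on $[0,1]$,

$$p_1(\mathbf x)\,g(y-f_1(\mathbf x))\ \ge\ (1-\varepsilon)\,p_0(\mathbf x)\,g(y-f_0(\mathbf x)).\tag{A.4}$$

Thus $P_1=P_{f_1,p_1,\gamma}$ equals $(1-\varepsilon)P_0+\varepsilon G$ for a probability $G$. Writing $\mathbb E_1$ for expectation under $P_1$, we have $\mathbb E_1\|\tilde f-f_0\|\le R(\tilde f;s,\varepsilon)$, and so

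$$\mathbb E_1\|\tilde f-f_1\|+R(\tilde f;s,\varepsilon)\ge\|\Delta\|\ge c\,\varepsilon^{a(t)}.\tag{A.5}$$

When $\sigma\le t\le s_2$, the first term is at most $R(\tilde f;t,0)$.

c) Repeat the construction with $\lambda=1+\sqrt{4\log n/\gamma}$ and with $b/\lambda$ in place of $b$. Since $\Delta\le1$, inequality (A.4) holds whenever $y-f_0(\mathbf x)\ge1-\lambda$. The exceptional set has $P_0$-probability at most $n^{-2}$.

Let $G$ be the normalized positive part of $P_1-(1-\varepsilon)P_0$. Then $(1-\varepsilon)P_0+\varepsilon G$ is within total variation distance $n^{-2}$ of $P_1$. The two sample laws therefore have a common part of mass at least $1-1/n$. Integrating the triangle inequality over this part shows that the left side of (7) is at least $(1-1/n)\|\Delta\|\ge c\,\varepsilon^{a(t)}/\sqrt{\log n}$. ∎

### A.3 Proof of Theorem 2

We have $n^{-a(t)/2}\le\delta_t$, because $(2t+1)^2\ge4t(t+1)$. At $\varepsilon=n^{-1/2}$, the right side of (8) is therefore at most $2C\zeta(s)$. By monotonicity of the risk, it suffices to treat $\varepsilon\ge n^{-1/2}$. In this range, $\delta_t$ and $\varepsilon^{a(t)}$ change by a bounded factor when $t$ moves by one grid step.

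Let $f_0\in\mathcal F_s$ be the true function and $P=P_{f_0,p,\gamma}$. Label each observation as clean or outlying, according to the mixture component that generated it. Split $P_n=P_n^c+P_n^o$ accordingly, with both parts normalized by $n$.

*The excess loss.* Let $\Lambda_\gamma(v)=\mathbb E\,\ell(\xi+v)-\mathbb E\,\ell(\xi)$. By **A1**, $d$ tends to infinity in both directions. Hence $\ell$ is twice continuously differentiable and $\ell'$ has compact support. Let $z_-(u)<0<z_+(u)$ be the solutions of $d(z)=u$. Changing variables on each half-line gives
$$\Lambda_\gamma'(v)=\int_0^{\alpha^2}\rho'(u)\left\{g(z_+(u)-v,\gamma)-g(z_-(u)-v,\gamma)\right\}du .$$
The density is strictly unimodal and takes equal values at $z_\pm(u)$, so the expression in braces has the sign of $v$. This is the Fisher-consistency established by Bianco *et al.* (2005). Moreover,
$$\Lambda_\gamma''(0)=\gamma\int\rho'(d)\,d'^{\,2}g>0 .$$
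Hence $\Lambda_\gamma(v)/v^2$ extends to a positive continuous function on $[\gamma_1,\gamma_2]\times[-2L,2L]$, and on this set

$$c\,v^2\le\Lambda_\gamma(v)\le C\,v^2.\tag{A.6}$$

For $f$ bounded by $L$, put $w_f=\tau(\mathbf x)\{\ell(y-f(\mathbf x))-\ell(y-f_0(\mathbf x))\}$. Then $|w_f|\le1$. By (A.6) and the Lipschitz property of $\ell$,

$$c\|f-f_0\|^2\le Pw_f\le C\|f-f_0\|^2,\qquad Pw_f^2\le C\|f-f_0\|^2.\tag{A.7}$$

*The functions in Step 2.* Let $\chi=\chi_{F,h}$. Since $0\le\varphi\le\tau|F|$, Young's inequality gives $\|\chi\|_\infty\le C\|\tau F\|_\infty$ and $P\chi^2\le C\|F\|^2$. By the Cauchy–Schwarz inequality and Lemma 1b), the integral in (6) is at most $Ch^{-1/2}\|F\|$ in absolute value. Therefore, on all of $\mathbb R^q$,

$$\tau|F|\le\chi+Ch^{-1/2}\|F\|.\tag{A.8}$$

The inequality $(u-v)_+\le u^2/v$, for $u\ge0$ and $v>0$, gives $\int\varphi\le h^{1/2}\|F\|$. If $\varphi(\mathbf x)>0$ and $|u|\le1/2$, then $\mathbf x-hu\mathbf e\in\mathcal X$. Applying (A.1) to $p$ along chords, we obtain

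$$|P\chi|=\left|\int\varphi(\mathbf x)\left\{p(\mathbf x)-\int K(u)\,p(\mathbf x-hu\mathbf e)\,du\right\}d\mathbf x\right|\le Ch^{r+1/2}\|F\|.\tag{A.9}$$

*An event of high probability.* In the supremum norm, the logarithm of the $\delta$-covering number of $H(t,L)$ is at most $C\delta^{-1/t}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). The constant in that proof is bounded for $t\in[s_1,s_2]$. Discretizing $\boldsymbol\beta$ adds at most $C\log n$. Since $\delta_t^{-1/t}=n\delta_t^2\ge c\log n$, we get $\log|\mathcal N_t|\le Cn\delta_t^2$.

Suppose that $|w|\le C$, $Pw^2\le Cv^2$ and $v\ge\delta_t$. For any constant $C'$, Bernstein's inequality gives a constant $C''$ such that
$$\mathbb P\left\{|P_n^cw-(1-\varepsilon)Pw|>C''\delta_tv\right\}\le2\exp(-C'n\delta_t^2).$$
Take a union bound over the grid, the nets and $\mathcal H$, and use (A.9). Chernoff's inequality controls the number of outliers. For a suitable constant $\kappa_1$, which we now fix, there is an event of probability at least $1-C/n$ on which

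$$\begin{aligned}
P_n^o1&\le2\varepsilon,\\
|P_n^cw_f-(1-\varepsilon)Pw_f|&\le C\delta_t\left(\|f-f_0\|+\delta_t\right),\\
|P_n^c\chi_{F,h}|&\le\kappa_1\left(h^{r+1/2}+\delta_t\right)\|F\|
\end{aligned}\tag{A.10}$$

for all grid points $t$, all $f\in\mathcal N_t$, and all $F$ and $h$ considered with $t$ in Step 2. The complement contributes at most $C/n\le C\zeta(s)$ to the risk. We work on this event from now on.

*The effect of the outliers.* By (A.10), each numerator in Step 2 is at most $|P_n^o\chi|\le C\varepsilon\|\tau F\|_\infty$. Thus $\hat\varepsilon\le C\varepsilon$. In the other direction, the definition of $\hat\varepsilon$ gives
$$P_n^o\chi=P_n\chi-P_n^c\chi\le\hat\varepsilon\|\tau F\|_\infty+2\kappa_1(h^{r+1/2}+\delta_t)\|F\|.$$
Choose $h\in\mathcal H$ within a factor two of $\varepsilon^{1/(r+1)}$. Then $h^{r+1/2}$ and $\varepsilon h^{-1/2}$ are both of order $\varepsilon^{a(r)}$. Integrating (A.8), we obtain

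$$P_n^o(\tau|F|)\le\hat\varepsilon\|\tau F\|_\infty+C\left(\varepsilon^{a(r)}+\delta_t\right)\|F\|.\tag{A.11}$$

We also have the direct bound $P_n^o(\tau|F|)\le2\varepsilon\|\tau F\|_\infty$.

*The estimators in Step 1.* Let $t\le s$ be a grid point. Since $f_0\in\mathcal F_t$, there is $f^\circ\in\mathcal N_t$ with $\|f^\circ-f_0\|\le\delta_t$. Put $F=\hat f_t-f^\circ$. We claim that

$$\|\hat f_t-f_0\|\le C\left\{\delta_t+\hat\varepsilon^{\,a(t)}+\varepsilon^{a(t\vee r)}\right\}.\tag{A.12}$$

This is clear if $\|F\|<\delta_t$, so assume the contrary. By definition, $P_n(w_{\hat f_t}-w_{f^\circ})\le0$. Since $\ell$ is Lipschitz, it follows that $P_n^c(w_{\hat f_t}-w_{f^\circ})\le CP_n^o(\tau|F|)$. Now (A.7) and (A.10) give
$$\|F\|^2\le C\delta_t\|F\|+CP_n^o(\tau|F|).$$

An inequality $x^2\le Ux+Vx^{2t/(2t+1)}$ between nonnegative numbers implies $x\le2U+(2V)^{a(t)}$. Together with Lemma 1a), the direct bound therefore yields $\|F\|\le C(\delta_t+\varepsilon^{a(t)})$, while (A.11) yields $\|F\|\le C(\delta_t+\hat\varepsilon^{\,a(t)}+\varepsilon^{a(r)})$. Using the first when $t\ge r$ and the second when $t<r$ proves (A.12).

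*The selection in Step 3.* Let $j$ be the largest index with $t_j\le s$. By the definitions of $B_j$ and $\hat\jmath$,
$$\|\hat f^{\,\zeta}-\hat f_{t_j}\|\le B_{j\vee\hat\jmath}+V_{j\wedge\hat\jmath}\le2(B_j+V_j).$$
Bounding $B_j$ by the triangle inequality, we get

$$\|\hat f^{\,\zeta}-f_0\|\le3\|\hat f_{t_j}-f_0\|+2V_j+2\max_{i<j}\left[\|\hat f_{t_i}-f_0\|-V_i\right]_+.\tag{A.13}$$

For $i<j$, put $t=t_{i+1}\vee r$. By (A.12), there is a constant $C_1$, not depending on $\kappa_2$, such that
$$\|\hat f_{t_i}-f_0\|\le C_1\left\{\zeta(t_{i+1})+\hat\varepsilon^{\,a(t_i)}+\varepsilon^{a(t)}\right\}.$$
Choose $\kappa_2=2C_1$. Then
$$\|\hat f_{t_i}-f_0\|-V_i\le C_1\left\{\varepsilon^{a(t)}-\zeta(t_{i+1})\right\}.$$
If $t>s$, this is at most $C_1\varepsilon^{a(s)}$. Otherwise $\sigma\le t\le s$ and $\zeta(t_{i+1})\ge\zeta(t)$, so it is at most $C_1$ times the supremum in (8).

Finally, $t_j\le s\le t_{j+1}$ and $\hat\varepsilon\le C\varepsilon$. By (A.12), the first two terms of (A.13) are at most $C\{\zeta(s)+\varepsilon^{a(s)}\}$. ∎

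### A.4 Proof of Corollary 1

Truncating $\tilde f$ to $[-L,L]$ does not increase its risk, so we may assume that the risk is finite. Put $\zeta(t)=R(\tilde f;t,0)/c_0$. This function is non-increasing, and it is a target by Theorem 1a).

Each of the three terms in braces in (8) is at most $R(\tilde f;s,\varepsilon)/c_0$. This follows from monotonicity in $\varepsilon$ for the first term, from Theorem 1a) for the second, and from (7) for the third. ∎

### A.5 Proof of Corollary 2

a) For $\varepsilon>0$,

$$\log\left(\varepsilon^{a(t)}/\delta_t\right)=a(t)(\theta_t-\theta)\log n,\qquad \theta_t=\tfrac12\left\{1-(2t+1)^{-2}\right\}.\tag{A.14}$$

Thus $\varepsilon^{a(t)}>\delta_t$ exactly when $t>s^*$. With $\zeta(t)=\delta_t$, only values $t\ge\bar s$ contribute to the supremum in (8). This proves the upper bound, and $\varepsilon=0$ gives efficiency.

If $\bar s=s$, the lower bound is Theorem 1a). Otherwise $\bar s=\max(\sigma,s^*)$, so that $\varepsilon>n^{-1/2}$, $\theta\le\theta_{\bar s}$ and $\psi(\bar s,\varepsilon)\le2\varepsilon^{a(\bar s)}$. Necessarily $A\ge c_0$. Put
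$$D=(2s_2+1)^3\log(2A/c_0),\qquad t=\bar s+D/\log n .$$
Since $a'\le1/2$, we have $\varepsilon^{a(t)}\ge e^{-D/4}\varepsilon^{a(\bar s)}$. It therefore suffices to show that $R(\tilde f;s,\varepsilon)\ge c_0\varepsilon^{a(t)}/2$.

If $t>s$, this follows from Theorem 1a). If $t\le s$, use $a(t)\ge1/2$ and $d\theta_t/dt=2(2t+1)^{-3}$ in (A.14). This gives $\varepsilon^{a(t)}/\delta_t\ge2A/c_0$. Then, by (7),
$$R(\tilde f;s,\varepsilon)\ge c_0\varepsilon^{a(t)}-A\delta_t\ge c_0\varepsilon^{a(t)}/2 .$$

b) If $r\ge s_2$, then $\bar s=s$ and a) provides the estimator. If $r<s_2$, then $\sigma<s_2$. A sequence with the stated property would be $A$-efficient for some fixed $A$. At $s=s_2$ and $\theta=\theta_\sigma$, its risk would be at least $c_A\psi(\sigma,\varepsilon)$. This exceeds $\psi(s_2,\varepsilon)$ by a positive power of $n$, a contradiction. ∎

### A.6 Proof of Proposition 1

a) Use (A.5) with $t=r$, and let $h_1=\varepsilon^{1/(r+1)}$ be the width used there. The link $\eta_1$ of $f_1$ is smooth and bounded by $L$, and $\int\eta_1''^{\,2}\le Ch_1^{2r-3}$. Evaluating (9) at $h=h_1(n\varepsilon^2)^{-1/5}$ gives
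$$\mathbb E_1\|\tilde f-f_1\|\le C A^{1/2}(n\varepsilon^2)^{-2/5}\,\varepsilon^{a(r)} .$$
If $n\varepsilon^2$ exceeds a large enough multiple of $A^{5/4}$, this is at most half the right side of (A.5).

b) Let $P$ be the clean law and $P^{(j)}$ the empirical measure of fold $j$. Put
$$w_{j,h}=\ell\left(y-\tilde f_h^{(-j)}(\mathbf x)\right)-\ell(y-f(\mathbf x)).$$
By (A.6), $Pw_{j,h}$ lies between constant multiples of $\int_{\mathcal X}(\tilde f_h^{(-j)}-f)^2$. Consequently $Pw_{j,h}^2\le CPw_{j,h}$.

Apply Bernstein's inequality conditionally on the other folds, and take a union bound. With probability at least $1-C_k/n$,
$$|P^{(j)}w_{j,h}-Pw_{j,h}|\le\tfrac12Pw_{j,h}+C_k\frac{\log n}n\qquad\text{for all }j\text{ and }h.$$
Since $\hat h$ minimizes $\sum_jP^{(j)}w_{j,h}$, on this event
$$\sum_jPw_{j,\hat h}\le3\sum_jPw_{j,h}+C_k\frac{\log n}{n}\qquad\text{for every }h\in\mathcal H .$$
Taking expectations, and using (10), $\tau\le1$ and the convexity of $\|\cdot\|^2$, gives (9) with the infimum restricted to $\mathcal H$. Every $h\in[1/n,1]$ is within a factor two of a point of $\mathcal H$. For $h<1/n$ the bound is trivial, because the loss is bounded. ∎
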